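# Variance Reduction with Optimal Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling speeds up variance-reduced methods such as L-SVRG and L-Katyusha, but it needs the smoothness constants $L_1,\dots,L_n$ of the components. Zhao, Lyu and Kolar (2023) proposed learning the sampling distribution instead. They recover the importance sampling rates provided that a remainder term is small, and they do not bound that term. We determine what can be guaranteed without such a condition. We give a method that needs no problem parameter and prove a lower bound for all randomized algorithms. For every list of smoothness constants, the two bounds agree up to a universal factor and a polylogarithmic number of additional passes over the data. In terms of the average constant $\bar L$, the optimal complexity for convex objectives is $\Theta\big(n(\bar LR^2/\epsilon)^{1/3}+\sqrt{n\bar LR^2/\epsilon}\big)$, where $R$ is the initial distance to a minimizer. An analogous result holds under strong convexity. The cube-root term is the price of not knowing the constants.

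## 1 Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
in which $f_i$ is convex and $L_i$-smooth and the minimum $F^\star$ is attained at $x^\star$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point. Write $\bar L=\frac1n\sum_iL_i$ and $L_{\max}=\max_iL_i$.

Suppose that $F$ is $\mu$-strongly convex. With uniform sampling, L-SVRG and L-Katyusha use $O((n+L_{\max}/\mu)\log\frac1\epsilon)$ and $O((n+\sqrt{nL_{\max}/\mu})\log\frac1\epsilon)$ queries, respectively (Kovalev et al., 2020). Sampling from $p_i^{IS}\propto L_i$ replaces $L_{\max}$ by $\bar L$ (Qian et al., 2021). However, the constants $L_i$ are often unavailable.

Zhao et al. (2023) therefore learn a sequence of distributions $\mathbf p^t$ online. Their theorems give the importance sampling bound plus a weighted sum of the differences $\mathbb E[V_e^t(\mathbf p^t)-V_e^t(\mathbf p^{IS})]$, where $V_e^t$ is the effective sampling variance. The $\bar L$ rates follow if this sum decays fast enough, which is left as a hypothesis. Their stepsizes also depend on smoothness constants. We ask for the best rate that holds with no such hypothesis and no such knowledge.

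The answer involves the following quantities. For $\tau>0$, put
$$m_i=\tau\sqrt{L_i/n},\qquad h=\min\{s\ge0:\#\{i:m_i>s\}\le s\},\qquad \mathcal C(\tau)=\sum_{i=1}^nm_i+nh.\tag{2}$$
Thus $h$ is the real-valued Hirsch index of $m_1,\dots,m_n$. We take $\tau=\mu^{-1/2}\log(\Delta/\epsilon)$ for strongly convex problems with initial gap at most $\Delta$. We take $\tau=R/\sqrt\epsilon$ for convex problems with initial distance at most $R$.

**Contributions.** First, we give a method that finds an $\epsilon$-minimizer with $O(\mathcal C(\tau))$ expected queries plus a polylogarithmic number of passes (Theorems 1 and 2). It is not given any smoothness constant, nor $\mu$, $R$ or $\epsilon$. Second, we show that $\Omega(\mathcal C(\tau))$ queries are necessary, even if the list of constants is known and only their assignment to the components is hidden (Theorem 3). Third, we deduce the optimal rate in terms of $\bar L$ (Corollary 1). It shows that no adaptive sampler can always match $\mathbf p^{IS}$. For other lists of constants, our method improves on the rate of $\mathbf p^{IS}$ by a factor of $\sqrt n$.

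**Related work.** With known constants and strongly convex components, Wang and Zhang (2022) obtain the rate $O((n+\sum_i\sqrt{L_i/(n\mu)})\log\frac1\epsilon)$, together with a nearly matching zero-chain lower bound. This corresponds to the term $\sum_im_i$ in (2). Sums of square roots appeared earlier in coordinate descent (Allen-Zhu et al., 2016). With unknown constants, the accelerated methods of Liu et al. (2022) and Rodomanov et al. (2024) adapt to a constant shared by all components, that is, to $L_{\max}$. Schmidt et al. (2017) estimate the individual constants by a heuristic line search. We know of no earlier upper or lower bound for (1) containing the term $nh$.

Our method uses several known ideas.

- The outer loop is an accelerated proximal scheme with a checkable error condition (Monteiro and Svaiter, 2013). Its regularization is doubled or halved as in Carmon et al. (2022a).
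- The extra slack in our error condition follows RECAPP (Carmon et al., 2022b).
- The inner loop combines optimistic steps (Rakhlin and Sridharan, 2013) with Katyusha momentum (Allen-Zhu, 2017). The momentum depends on the component, as in Wang and Zhang (2022).
- The count of successful rounds resembles that of Cartis and Scheinberg (2018), and the restart test resembles that of Alamo et al. (2019).

The lower bound uses the randomly rotated chains with flat regions of Woodworth and Srebro (2016). Rudomanov et al. (2026) hide the links of a chain in random components to obtain a lower bound for $(L_0,L_1)$-smooth sums with known constants. We use the same device to measure the cost of unknown constants under ordinary smoothness.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\phi_i=f_i/n$, so that $F=\sum_i\phi_i$. The norm is Euclidean, and $\nabla\ell$ is the slope of an affine function $\ell$. The symbols $O,\Omega,\Theta$ hide universal constants only. By (2), at most $h$ of the $m_i$ exceed $h$, and at least $h$ of them are at least $h$. Since $\sum_im_i^2=\tau^2\bar L$, we have
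$$h\le\min\{n,\ \max_im_i,\ (\tau^2\bar L)^{1/3}\},\qquad \sum_im_i\le\tau\sqrt{n\bar L}.\tag{3}$$
Moreover, $\mathcal C(c\tau)\ge c\,\mathcal C(\tau)$ for $0<c\le1$.

**Organization of the paper.** Section 2 describes the method, Section 3 states and discusses the bounds, and Section 4 concludes. The theorems are proved in Appendix A from the lemmas in Appendix B.

## 2 CAS-Katyusha

We call the method Certified Adaptive Sampling Katyusha. It works in epochs of $O(n)$ queries. With probability at least $1/2$, an epoch either certifies an accelerated step or *flags* a component whose smoothness constant has been underestimated. Flagged components are sampled more often afterwards.

An epoch receives a snapshot $w$, a center $c$, a number $\lambda>0$, and a distribution $\mathbf p$ with $p_i\ge1/(2n)$. Set
$$\sigma=\tfrac1{25},\quad\beta=\tfrac1{200},\quad M_i=\lambda(np_i)^2,\quad y_i^0=\nabla\phi_i(w),\quad|y|_i^2=\frac{\|y\|^2}{2M_i}.$$
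Components are accessed through a routine that makes two queries. Its tests cannot fail if $\phi_i$ is $\sigma M_i$-smooth.

**Algorithm 1: Probe$(i,x,v)$**

1. Let $u'=x-(v-y_i^0)/M_i$ and $y'=\nabla\phi_i(u')$.
2. Let $u=x-(y'-y_i^0)/M_i$ and $y=\nabla\phi_i(u)$.
3. Test whether
$$\|y-y'\|\le\sigma\|y'-v\|\quad\text{and}\quad|y-y_i^0|_i^2\le\sigma\big[\phi_i(w)-\phi_i(u)-\langle y,w-u\rangle\big].\tag{4}$$
If either test fails, end the epoch and **flag** $i$.
4. Return the affine function $\phi_i(u)+\langle y,\cdot-u\rangle-|y-y_i^0|_i^2$.

An epoch has $N$ steps, where $N$ is the least power of two with $N\ge1800n$. Put $\alpha_t=(t/N)^2$ and $\omega_t=\alpha_t-\alpha_{t-1}$. The iterates $x^t$ have running averages $\bar x^t=\alpha_t^{-1}\sum_{k\le t}\omega_kx^k$, with $\bar x^0=c$.

Each component refreshes its control variate at its own rate. Let $T_i$ be the power of two in $[1/p_i,2/p_i)$. It divides $N$. The $b$-th *block* of component $i$ is the set of times $(s,e]$ with $s=(b-1)T_i$ and $e=bT_i$. Its weight is $B_{ib}=\alpha_e-\alpha_s$, so that $\sum_bB_{ib}=1$. For $t$ in this block, the query point of component $i$ is
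$$x_i^t=(\alpha_s\bar x^s+B_{ib}x^t)/\alpha_e.\tag{5}$$

**Algorithm 2: Epoch$(w,c,\lambda,\mathbf p)$**

1. Query every component at $w$. Set $v_i=y_i^0$ for all $i$, and $S^0=0$.
2. For $t=1,\dots,N$:
   - Let $\bar v^t=\sum_iv_i$ and $x^t=c-\dfrac{S^{t-1}+\omega_t\bar v^t}{\lambda(\alpha_t+\beta)}$.
   - Draw $i\sim\mathbf p$, and let $y$ be the slope of Probe$(i,x_i^t,v_i)$. Set $g^t=\bar v^t+(y-v_i)/p_i$ and $S^t=S^{t-1}+\omega_tg^t$.
   - For each $i$ with a block $b$ ending at $t$, draw a time $t'$ from that block with probability $\omega_{t'}/B_{ib}$. Set $\ell_{ib}=\text{Probe}(i,x_i^{t'},v_i)$, and then $v_i\leftarrow\nabla\ell_{ib}$.
3. Let $\bar x=\bar x^N$ and call Probe$(i,\bar x,y_i^0)$ for every $i$. This also evaluates $F(\bar x)$.
4. Form $\ell=\sum_{i,b}B_{ib}\ell_{ib}$, $\;Q=\sum_{i,b}B_{ib}|\nabla\ell_{ib}-y_i^0|_i^2$, and $\ell^+=\ell+Q$. **Accept** $(\bar x,\ell^+)$ if
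$$F(\bar x)\le\ell^+(c)-\frac{\|\nabla\ell^+\|^2}{4\lambda}+\frac12\big(F(w)-\ell^+(w)\big).\tag{6}$$
Otherwise the epoch is undecided.

The function $\ell^+$ is a sum of averages of tangents to the $\phi_i$. Hence $\ell^+\le F$, whatever the smoothness constants are.

**Algorithm 3: CAS-Katyusha**

*Input:* $x^0$ and an arbitrary $\eta_0>0$.

1. Let $g=\nabla F(x^0)$. Let $\eta$ be the first of $\eta_0,\eta_0/2,\dots$ with $F(x^0-\eta g)\le F(x^0)-\frac\eta2\|g\|^2$.
2. Set $w=z=x^0-\eta g$, $A=\eta$, $\lambda=1/\eta$, and $k_1=\dots=k_n=0$.
3. Repeat the following *round*:
   - Let $p_i=\dfrac1{2n}+\dfrac{k_i}{2\sum_jk_j}$, or $p_i=1/n$ if all counts are zero.
   - Let $a=\min\{A,\sqrt{A/(2\lambda)}\}$ and $c=(Aw+az)/(A+a)$.
   - Run Epoch$(w,c,\lambda,\mathbf p)$ repeatedly until it accepts or flags.
   - If it accepts, set $w\leftarrow\bar x$, $z\leftarrow z-a\nabla\ell^+$, $A\leftarrow A+a$, $\lambda\leftarrow\lambda/2$.
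   - If it flags $i$, set $k_i\leftarrow k_i+1$ and $\lambda\leftarrow2\lambda$.

At any time, the output is the point of least objective value among $x^0$ and the snapshots so far.

For strongly convex problems we add **restarts**, which divide the run into stages $j=1,2,\dots$ with parameters $\bar A_j$. Take $\bar A_1=\eta$, or $\bar A_1=1/\mu$ if $\mu$ is known. Stage $j$ ends as soon as $A\ge16\bar A_j$. Let $w_j$ be its last snapshot, with $w_0=x^0$, and let $D_j=F(w_{j-1})-F(w_j)$. Set $\bar A_{j+1}=4\bar A_j$ if $j\ge2$ and $D_j>D_{j-1}/2$, and $\bar A_{j+1}=\bar A_j$ otherwise. The next stage begins with $z=w=w_j$ and $A=\bar A_{j+1}$. The counts and $\lambda$ are kept.

## 3 Convergence analysis

We work under the following conditions.

**Assumption 1 (Convexity).** Every $f_i$ is convex and differentiable.

**Assumption 2 (Smoothness).** The map $\nabla f_i$ is $L_i$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz, where $L_i,L_F>0$. The choice $L_F=\bar L$ is always valid.

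**Assumption 3 (Strong convexity).** The function $F-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.

An $\epsilon$-minimizer is a point $x$ with $F(x)-F^\star\le\epsilon$.

### 3.1 Convergence analysis of CAS-Katyusha

We treat the strongly convex case first.

**Theorem 1.** *Let Assumptions 1–3 hold, with $F(x^0)-F^\star\le\Delta$ and $\Lambda:=\log(\Delta/\epsilon)\ge1$. Put $\iota=1+\log(L_F/\mu)+|\log(\eta_0L_F)|$. With restarts, the expected number of queries until the output of Algorithm 3 is an $\epsilon$-minimizer is*
$$O\big(\mathcal C(\Lambda/\sqrt\mu)+n\Lambda+n\iota^2\big).$$
*If $\mu$ is known, $\iota^2$ can be replaced by $\iota$.*

The proof is in Appendix A.1. Written out, the bound is
$$O\Big(\Big(n+\sum_i\sqrt{\frac{L_i}{n\mu}}\Big)\log\frac\Delta\epsilon+nh+n\iota^2\Big).$$
The first term is the rate that Wang and Zhang (2022) obtain with full knowledge of the constants. Since $h\le n$, the other terms stay bounded as $\epsilon\to0$.

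The next result drops strong convexity.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\|x^0-x^\star\|\le R$ and $0<\epsilon\le L_FR^2$. Without restarts, the expected number of queries until the output of Algorithm 3 is an $\epsilon$-minimizer is*
$$O\big(\mathcal C(R/\sqrt\epsilon)+n\log(2L_FR^2/\epsilon)+n|\log(\eta_0L_F)|\big).$$

The proof is in Appendix A.2.

### 3.2 Lower bound for adaptive sampling

Fix $L_1\ge\dots\ge L_n>0$. An instance of (1) has this *profile* if Assumption 1 holds and, for some permutation $\pi$, each $f_{\pi(i)}$ is $L_i$-smooth. An algorithm may be randomized and may query anywhere in $\mathbb R^d$. It may know the profile and all the other parameters below, but it is not given $\pi$.

**Theorem 3.** *(a) Let $\mu,\Delta,\epsilon>0$, $\Lambda=\log(\Delta/\epsilon)\ge10$ and $\tau=\Lambda/\sqrt\mu$. Suppose that $\mathcal C(\tau)\ge108n\Lambda$. In sufficiently high dimension, every algorithm making at most $\mathcal C(\tau)/3500$ queries fails to output an $\epsilon$-minimizer, with probability at least $1/2$, on some instance with the given profile, with $F$ $\mu$-strongly convex and $F(0)-F^\star\le\Delta$.*

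*(b) There are universal constants $c,C>0$ such that, if $\mathcal C(R/\sqrt\epsilon)\ge Cn$, the same conclusion holds for $c\,\mathcal C(R/\sqrt\epsilon)$ queries and instances with the given profile and $\|x^\star\|\le R$.*

The proof is in Appendix A.3. Theorems 1 and 2 are therefore optimal for each profile whenever $\mathcal C$ dominates their additive terms. Taking the worst profile with a given average yields the following.

**Corollary 1.** *Consider algorithms that know $\bar L$ but not the individual constants, and that must succeed with probability $2/3$ in every dimension. There is a universal $C$ such that the optimal worst-case number of queries is*
$$\Theta\Big(n(\bar L/\mu)^{1/3}\Lambda^{2/3}+\sqrt{n\bar L/\mu}\,\Lambda\Big)$$
*in the strongly convex case with $\Lambda\ge10$ and $\bar L/\mu\ge C\Lambda$, and*
$$\Theta\Big(n(\bar LR^2/\epsilon)^{1/3}+\sqrt{n\bar LR^2/\epsilon}\Big)$$
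*in the convex case with $\bar LR^2/\epsilon\ge C$.*

The proof is in Appendix A.4.

### 3.3 Benefits and limits of adaptive sampling

By (3), $\mathcal C(\tau)\le2\tau\sqrt{nL_{\max}}$. Our leading term is thus never of larger order than that of accelerated uniform sampling, and it can be far smaller. For $L_1=n^3\mu$ and $L_2=\dots=L_n=n\mu$ we have $h\le\Lambda$, and the bounds compare as follows.

| Method | Smoothness information | Queries |
|---|---|---|
| L-Katyusha, uniform sampling | $L_{\max}$ | $O(n^2\Lambda)$ |
| L-Katyusha, $\mathbf p^{IS}$ | all $L_i$ | $O(n^{3/2}\Lambda)$ |
| CAS-Katyusha | none | $O(n\Lambda+n\iota^2)$ |

In the other direction, take $\bar L/\mu=n$ and $\Lambda=10$. With known constants, L-SVRG with $\mathbf p^{IS}$ needs $O(n)$ queries up to a logarithmic factor. Without them, Corollary 1 shows that $\Theta(n^{4/3})$ are needed. Hence no sampler that learns only from queries can guarantee the $\bar L$ rates on the whole class. This is consistent with the theorems of Zhao et al. (2023), but it means that their remainder cannot be made uniformly negligible.

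The obstruction is simple. A steep component can look identical to the flat ones until the previous steep component has been found. Each of about $h$ such discoveries then costs a new search through the data.

## 4 Conclusion and future directions

We have shown that not knowing the smoothness constants costs about $h$ passes over the data, where $h$ is the index in (2). Backtracking on one scalar, together with sampling according to counts of failed tests, attains this cost.

The results are theoretical, and we report no experiments. The numerical constants are large. Unlike L-SVRG, the method uses function values and stores a vector per component, so a low-memory version would be useful. We also do not claim that the additive logarithmic terms are optimal.

## A Proof of Main Theorems

Two observations are common to Theorems 1 and 2. First, the initial test passes whenever $\eta\le1/L_F$. Hence $|\log(\eta L_F)|\le1+|\log(\eta_0L_F)|$, and initialization costs $O(n+n|\log(\eta_0L_F)|)$ queries. Second, by Lemma 3, each round costs $O(n)$ queries in conditional expectation. It therefore suffices to bound the number of rounds deterministically. We use $P$, $\lambda_\star$ and the notion of a good round from Lemma 5.

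### A.1 Proof of Theorem 1

Let $\tau=\Lambda/\sqrt\mu$. We may assume that $F(x^0)-F^\star>\epsilon$. The initial test and strong convexity then give $\eta\le1/\mu$, so $\eta\le\bar A_1\le1/\mu$. Put $\Delta_j=F(w_j)-F^\star$ and $s_j=\min\{1,\mu\bar A_j\}$.

Throughout stage $j$ we have $A<32\bar A_j$. By Lemma 5(b), the stage contains at most
$$5+23\sqrt{\lambda_\star\bar A_j}\tag{7}$$
good rounds, plus $\log_2(\bar A_1/\eta)=O(\iota)$ if $j=1$. By Lemma 5(a), every stage ends.

*Progress in a stage.* Let $u=w_{j-1}+s_j(x^\star-w_{j-1})$. Then $F(w_{j-1})-F(u)\ge s_j\Delta_{j-1}$ and $\|w_{j-1}-u\|^2\le2s_j^2\Delta_{j-1}/\mu$. For every $j\ge1$, Lemma 4 gives
$$F(w_j)-F(u)\le\frac{F(w_{j-1})-F(u)}{16}+\frac{\|w_{j-1}-u\|^2}{32\bar A_j}.$$
Consequently
$$\tfrac78s_j\Delta_{j-1}\le D_j\le\Delta_{j-1}.\tag{8}$$
If $s_{j-1}=1$, then $D_j\le\Delta_{j-1}\le\Delta_{j-2}/8\le D_{j-1}/7$. So the parameter is quadrupled after stage $j$ only if $\bar A_{j-1}<1/\mu$. It follows that $\bar A_j<16/\mu$ for all $j$, and that there are at most $2+\log_4(1/s_1)$ quadruplings.

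*Number and length of the stages.* Let $J$ be any index with $\Delta_{J-1}>\epsilon$. By (8), $\frac78s_j\epsilon\le D_j\le\Delta$ for $j\le J$. The ratio $D_j/D_{j-1}$ is always at most $8/(7s_1)$, and it is at most $1/2$ unless a quadrupling follows. Therefore
$$J=O\big(\Lambda+\log^2(2/s_1)\big).$$
By the same halving, at most $3+\log_2(\Delta/(s\epsilon))$ of these stages share a value $\bar A$, where $s=\min\{1,\mu\bar A\}$. These values form a geometric progression of ratio $4$ below $16/\mu$. Summing over them gives
$$\sum_{j\le J}\sqrt{\bar A_j}=O\Big(\mu^{-1/2}\sum_{l\ge0}2^{-l}(\Lambda+l)\Big)=O(\tau).$$

Take the largest such $J$, so that $\Delta_J\le\epsilon$. By (7) and $\sqrt{\lambda_\star}\,\tau=O(P)$, the first $J$ stages contain $O(J+P+\iota)$ good rounds. Also $|\log(\tau^2/\eta)|=O(\Lambda+\iota)$. Lemma 5(a) now bounds the number of all rounds by
$$O\big(P+\Lambda+\iota+\log^2(2/s_1)\big).$$
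Finally, $\log(2/s_1)=O(\iota)$, and $s_1=1$ when $\mu$ is known. ∎

### A.2 Proof of Theorem 2

Let $\tau=R/\sqrt\epsilon$. Lemma 4 gives $F(w)-F^\star\le R^2/(2A)$, so it suffices to reach $A\ge\tau^2/2$. If this does not hold initially, then $A\le\tau^2$ up to and including the round that achieves it. By Lemma 5(b), at most $\log_2(\tau^2/\eta)+4\sqrt{\lambda_\star}\,\tau$ of these rounds are good. By Lemma 5(a), there are $O(P+|\log(\tau^2/\eta)|)$ rounds in all. To finish, use $|\log(\tau^2/\eta)|\le\log(L_F\tau^2)+|\log(\eta L_F)|$. ∎

### A.3 Proof of Theorem 3

We first prove (a). Write $\mathcal C=\mathcal C(\tau)$ and $\nu=2\mu$, and let $T\le\mathcal C/3500$ be the query budget.

**Step 1: one chain.** A chain is specified by an integer $r\ge\Lambda/2$ and a mass $\Delta'>0$. Let $\theta=\Lambda/(6r)\le1/3$, and define $b>0$ by $\Delta'=2\nu b^2/\theta$. For $1\le j\le2r$, set
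$$\xi_0^\star=2b,\qquad\xi_j^\star=b(1-\theta)^{j-1},\qquad\gamma_j=\frac{\nu\sum_{l=j}^{2r}\xi_l^\star}{\xi_{j-1}^\star-\xi_j^\star}.$$
Then $\gamma_1\le\nu/\theta$, and $\gamma_j\le\nu/\theta^2$ for all $j$.

Let $\psi(s)=\max_{0\le y\le Y}(ys-y^2/2)$, where $Y$ is the largest value of $2b$ among the chains used. This function is convex, nondecreasing, $1$-smooth and $Y$-Lipschitz. It vanishes for $s\le0$ and equals $s^2/2$ on $[0,Y]$. With $\xi_0=2b$ fixed, consider
$$\frac\nu2\sum_{j=1}^{2r}\xi_j^2+\sum_{j=1}^{2r}\gamma_j\psi(\xi_{j-1}-\xi_j).$$
By the choice of $\gamma_j$, its gradient vanishes at $\xi^\star$. Its value at $0$ is $2\gamma_1b^2\le\Delta'$. Since $e^{-\Lambda/2}\le(1-\theta)^{2r}\le e^{-3}$,
$$\frac\nu2\sum_{j>r}(\xi_j^\star)^2\ge\frac{\nu b^2}2\,e^{-\Lambda/2}\,\frac{1-e^{-3}}{2\theta}\ge\frac{\Delta'}{10}e^{-\Lambda/2}.\tag{9}$$

Give the chain unit vectors $u_1,\dots,u_{2r}$. The vectors of all chains together form a uniformly random orthonormal system of size $D$ in $\mathbb R^d$. Let $\rho(x)=\sqrt{1+\|x\|^2}$, $\xi_0(x)=2b$ and $\xi_j(x)=\langle u_j,x\rangle$. The $j$-th *link* of the chain is the function
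$$\gamma_j\psi(s_j(x)),\qquad s_j(x)=\xi_{j-1}(x)-\xi_j(x)-\delta\rho(x).$$
Here $\delta>0$ will be taken sufficiently small, independently of $d$.

**Step 2: the instances.** One of the two terms of $\mathcal C$ is at least $\mathcal C/2$, so one of the following cases applies.

*Case I: $\sum_im_i\ge\mathcal C/2$.* Let $\pi$ be the identity. Each $i$ with $m_i\ge27\Lambda$ receives all links of its own chain, with $r_i=\lfloor m_i/27\rfloor$ and mass $\Delta r_i/\sum_lr_l$. We have
$$\sum_ir_i\ge(\mathcal C/2-27n\Lambda)/54\ge\mathcal C/216\ge2T.$$

*Case II: $nh\ge\mathcal C/2$.* Then $h\ge54\Lambda$. Use a single chain with $r=\lfloor h/27\rfloor$ and mass $\Delta$. Draw $\pi$ uniformly and independently of the vectors, and give link $j$ to component $\pi(j)$. Here $2r\le h\le n$, and $m_j\ge h\ge27r$ for $j\le2r$. Also $nr/32\ge\mathcal C/3456\ge T$.

In both cases, let $\phi_i$ be $\frac{\nu_i}2\|x\|^2$ plus the links it has received. We take $\nu_i=\nu_0:=\min\{\mu,L_n\}/n$, except that $\nu_{\pi(1)}=\nu-(n-1)\nu_0$. Then $F\ge\frac\nu2\|\cdot\|^2$ and $F(0)\le\Delta$.

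We check convexity. Since $0\preceq\nabla^2\rho\preceq I$, the function $\psi(s_j(x))+\frac{Y\delta}2\|x\|^2$ is a maximum of convex functions. Take $\delta$ so small that $Y\delta\sum\gamma_j\le\nu_0$, where the sum runs over all links. Then each $\phi_i$ is convex and $F$ is $\mu$-strongly convex.

We check smoothness. Since $s_j$ is concave and $\psi$ is nondecreasing and $1$-smooth,
$$\psi(s_j(x+v))\le\psi(s_j(x))+\psi'(s_j(x))\langle\nabla s_j(x),v\rangle+\tfrac12\langle\nabla s_j(x),v\rangle^2.$$
Within a chain, $\sum_j\langle\nabla s_j(x),v\rangle^2\le(8+4r\delta^2)\|v\|^2\le9\|v\|^2$ for small $\delta$. For a convex function, such a quadratic upper bound implies smoothness. So if $\phi_{\pi(i)}$ holds links, its smoothness constant is at most
$$10\nu/\theta^2=720r^2/\tau^2\le m_i^2/\tau^2=L_i/n.$$
Component $\pi(1)$ always holds a link, and components without links have constant $\nu_0\le L_n/n$. The instance therefore has the given profile.

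**Step 3: a truncated oracle.** Fix the algorithm's random seed. Give each chain a counter $\kappa$, initially $0$. On a query $(i,x)$, first increase the counter if component $i$ holds link $\kappa+1$. Then answer as though all links with index above their counter were absent. These answers involve only the *revealed* vectors, namely the $u_j$ with $j\le\kappa$.

Run the algorithm against this oracle. Given $\pi$ and the vectors revealed so far, the next point $x$ is determined, and each unrevealed $u_j$ is uniform on the unit sphere orthogonal to the revealed vectors. Hence $\mathbb E\langle u_j,x\rangle^2\le\|x\|^2/(d-D)$, conditionally.

Let $\mathcal E$ be the event that $|\langle u_j,x\rangle|\le\frac\delta2\|x\|$ whenever $x$ is a query point or the output and $u_j$ is unrevealed when $x$ is chosen. By Markov's inequality and a union bound,
$$\mathbb P(\mathcal E^c)\le\frac{4(T+1)D}{\delta^2(d-D)}\le\frac14$$
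for large $d$.

A link omitted from an answer has index $j\ge\kappa+2$, where $\kappa$ is the counter before the query. On $\mathcal E$ it satisfies $s_j(x)\le\delta\|x\|-\delta\rho(x)<0$, so its value and gradient vanish. By induction over the queries, the true and truncated runs coincide on $\mathcal E$.

**Step 4: progress is slow.** Call a chain *unfinished* if its final counter in the truncated run is at most $r$. We claim that, with probability at least $3/4$, the unfinished chains have total mass at least $\Delta/2$.

In Case I, finishing chain $i$ takes more than $r_i$ queries to component $i$. Since $T\le\frac12\sum_ir_i$, the claim always holds.

In Case II, let phase $j\le r$ consist of the queries issued while $\kappa=j-1$. Condition on the vectors and on $\pi(1),\dots,\pi(j-1)$. This determines the earlier phases, and also the sequence of queries that phase $j$ makes until it hits $\pi(j)$. The index $\pi(j)$ is still uniform on $n-j+1\ge n/2$ values. So the phase is completed within $n/16$ queries with probability at most $1/8$. Completing $r$ phases within $nr/32$ queries requires at least $r/2$ such short phases. By Markov's inequality, this has probability at most $1/4$.

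**Step 5: the output.** With probability at least $1/2$, both $\mathcal E$ and the event of Step 4 occur. Suppose that the output $\hat x$ is then an $\epsilon$-minimizer. We get $F(\hat x)\le2\Delta$, and hence $\|\hat x\|^2\le2\Delta/\mu$.

Let $F_0$ be the objective with $\delta=0$. It is $\nu$-strongly convex, with minimizer $x^\dagger=\sum\xi_j^\star u_j$, summed over all chains. Moreover $0\le F_0-F\le Y\delta\rho\sum\gamma_j$. Using $\mathcal E$ and (9),
$$\begin{aligned}F(\hat x)-F^\star&\ge F_0(\hat x)-F_0(x^\dagger)-o(1)\\&\ge\frac\nu2\sum_{\text{unfinished}}\ \sum_{j>r}\big(\xi_j^\star-\langle u_j,\hat x\rangle\big)^2-o(1)\ \ge\ \frac\Delta{20}e^{-\Lambda/2}-o(1).\end{aligned}$$
Here $o(1)\to0$ as $\delta\to0$, uniformly in $d$, $\pi$, the vectors and the algorithm. Since $\Delta e^{-\Lambda/2}/20=\epsilon e^{\Lambda/2}/20>7\epsilon$, this is a contradiction for small $\delta$. Averaging over the seed and the random instance proves (a).

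For (b), apply (a) with $\Delta=e^{10}\epsilon$ and $\mu=2\Delta/R^2$. Then $\|x^\star\|^2\le2\Delta/\mu=R^2$, and $\tau=c_0R/\sqrt\epsilon$ with $c_0=10/(\sqrt2e^5)<1$. The claim follows from $\mathcal C(\tau)\ge c_0\,\mathcal C(R/\sqrt\epsilon)$. ∎

### A.4 Proof of Corollary 1

With $X=\tau^2\bar L$, both claimed rates equal $nX^{1/3}+\sqrt{nX}$. For the upper bound, apply Theorems 1 and 2 with $L_F=\bar L$ and $\eta_0=1/\bar L$, and use (3). Under the stated conditions the additive terms are $O(nX^{1/3})$. Markov's inequality gives success probability $2/3$.

For the lower bound, if $X\ge n^3$, equal constants give $\mathcal C\ge\sqrt{nX}\ge nX^{1/3}$. Otherwise let $k=\lceil X^{1/3}\rceil\le n$. Divide half of the total $\sum_im_i^2=X$ equally among $k$ components, and the other half equally among all $n$. Those $k$ components have $m_i\ge X^{1/3}/2$, so $\mathcal C\ge nX^{1/3}/2\ge\sqrt{nX}/2$. In both cases Theorem 3 applies once $C$ is large enough. ∎

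## B Useful Lemmas

**Lemma 1.** *If $\varphi$ is $M$-smooth and $\ell\le\varphi$ is affine, then $\varphi(x)-\ell(x)\ge\|\nabla\varphi(x)-\nabla\ell\|^2/(2M)$ for all $x$.*

*Proof.* A gradient step from $x$ with stepsize $1/M$ decreases the nonnegative function $\varphi-\ell$ by at least the right-hand side. ∎

For the next two lemmas, fix the input of an epoch and define
$$\tilde\phi_i(x)=\min_u\Big\{\phi_i(u)+\langle y_i^0,x-u\rangle+\frac{M_i}2\|x-u\|^2\Big\},\qquad\tilde F=\sum_i\tilde\phi_i.$$
This is a linear function plus the Moreau envelope of $\phi_i-\langle y_i^0,\cdot\rangle$. Hence $\tilde\phi_i$ is convex and $M_i$-smooth, however large $L_i$ is. Its gradient is $y_i^0+M_i(x-u)$, where $u$ is the minimizer.

**Lemma 2.** *If Probe$(i,x,v)$ flags, then $L_i/n>\sigma M_i$. If it returns $\ell$, then*
$$\ell\le\tilde\phi_i\qquad\text{and}\qquad\tilde\phi_i(x)-\ell(x)\le\tfrac\beta2|\nabla\ell-v|_i^2.\tag{10}$$
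*If it returns and $v=y_i^0$, then also*
$$\phi_i(x)-\tilde\phi_i(x)\le\tfrac43|\nabla\tilde\phi_i(x)-y_i^0|_i^2.\tag{11}$$

*Proof.* Drop the index $i$. Suppose that $\phi$ is $\sigma M$-smooth. The first test passes because $\|u-u'\|=\|y'-v\|/M$, and the second passes by Lemma 1. This proves the first claim.

For any $u$, let $y=\nabla\phi(u)$ and $x'=u+(y-y^0)/M$. Then $u$ is the minimizer defining $\tilde\phi(x')$. Substitution shows that $\phi(u)+\langle y,\cdot-u\rangle-|y-y^0|^2$ is the tangent of $\tilde\phi$ at $x'$.

For the point $u$ of the probe, $x'=x+(y-y')/M$. So $\ell\le\tilde\phi$, and smoothness gives $\tilde\phi(x)-\ell(x)\le|y-y'|^2$. The first test and the triangle inequality give $\|y-y'\|\le\|y-v\|/24$. Since $24^{-2}\le\beta/2$, (10) follows.

If $v=y^0$, then $u'=x$. The tangent built from $u'$ lies below $\tilde\phi$, so $\phi(x)-\tilde\phi(x)\le|y'-y^0|^2$. Moreover,
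$$\|y'-\nabla\tilde\phi(x)\|\le\|y'-y\|+M\|x'-x\|\le2\sigma\|y'-y^0\|.$$
Thus $\|y'-y^0\|\le\frac{25}{23}\|\nabla\tilde\phi(x)-y^0\|$, which gives (11). ∎

**Lemma 3.** *An epoch makes $O(n)$ queries. With probability at least $1/2$, it accepts or flags.*

*Proof.* Since $\sum_i1/T_i\le1$, there are at most $N$ blocks, and hence at most $3n+4N$ queries.

Define an *ideal* run with the same random draws. In it, a failed probe does not end the epoch, but returns the exact tangent of $\tilde\phi_i$ at its input point. Every ideal probe satisfies (10), and the two runs agree until the real one flags. Steps 1–4 concern the ideal run. Its sample space is finite, so all expectations exist.

For every $i$ and $t$, let $\ell_i^t$ be the result of an ideal probe at $x_i^t$ with the current $v_i$, whether or not this probe is performed. Let $y_i^t=\nabla\ell_i^t$ and $\ell^t=\sum_i\ell_i^t$. These objects and $x^t$ are determined before the draw at step $t$, and the conditional mean of $g^t$ is $\nabla\ell^t$.

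Write $\operatorname{av}_{ib}$ for the average over the $b$-th block of $i$ with weights $\omega_t/B_{ib}$. Let $v_{ib}$ be the value of $v_i$ during that block, and put
$$V_{ib}=\operatorname{av}_{ib}|y_i^t-v_{ib}|_i^2,\qquad U=\sum_{i,b}\alpha_{bT_i}V_{ib},\qquad U_1=\sum_i\alpha_{T_i}V_{i1}.$$
Let $q(x)=\frac\lambda2\|x-c\|^2$ and $G=\|\nabla\ell\|^2/(2\lambda)$. We will bound the duality gap
$$\Gamma=\tilde F(\bar x)+q(\bar x)-\min(\ell+q)=\tilde F(\bar x)+q(\bar x)-\ell(c)+G\ \ge0.$$

**Step 1: momentum.** Fix $i$ and its $b$-th block $(s,e]$, and write $\gamma_t=\nabla\tilde\phi_i(\bar x^t)$. By (5),
$$\alpha_e\ell_i^t(x_i^t)=\alpha_s\ell_i^t(\bar x^s)+B_{ib}\ell_i^t(x^t).$$
Lemma 1 gives $\ell_i^t(\bar x^s)\le\tilde\phi_i(\bar x^s)-|y_i^t-\gamma_s|_i^2$. Lemma 1 and (10) also give $|y_i^t-\nabla\tilde\phi_i(x_i^t)|_i^2\le\frac\beta2|y_i^t-v_{ib}|_i^2$, and therefore
$$\begin{aligned}\ell_i^t(x_i^t)&\ge\tilde\phi_i(\bar x^e)+\langle\gamma_e,x_i^t-\bar x^e\rangle+|\nabla\tilde\phi_i(x_i^t)-\gamma_e|_i^2-\tfrac\beta2|y_i^t-v_{ib}|_i^2\\&\ge\tilde\phi_i(\bar x^e)+\langle\gamma_e,x_i^t-\bar x^e\rangle+\tfrac12|y_i^t-\gamma_e|_i^2-\beta|y_i^t-v_{ib}|_i^2.\end{aligned}$$
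Since $\operatorname{av}_{ib}x_i^t=\bar x^e$, averaging yields
$$\begin{aligned}\alpha_e\tilde\phi_i(\bar x^e)-\alpha_s\tilde\phi_i(\bar x^s)\le{}&\sum_{s<t\le e}\omega_t\ell_i^t(x^t)+\beta\alpha_eV_{ib}\\&-\alpha_s\operatorname{av}_{ib}|y_i^t-\gamma_s|_i^2-\tfrac{\alpha_e}2\operatorname{av}_{ib}|y_i^t-\gamma_e|_i^2.\end{aligned}$$

By the refresh rule, the last average has the same expectation as $|v_{i,b+1}-\gamma_e|_i^2$. We pair it with the first negative term of the next block. For $b\ge2$ we have $\alpha_s\ge\alpha_e/4$, and Young's inequality gives
$$\operatorname{av}_{ib}|y_i^t-\gamma_s|_i^2+\tfrac12|v_{ib}-\gamma_s|_i^2\ge\tfrac13V_{ib}.$$
Summing over blocks and components, we obtain
$$\mathbb E\tilde F(\bar x)\le\mathbb E\Big[\sum_t\omega_t\ell^t(x^t)+\beta U-\tfrac1{12}(U-U_1)\Big].\tag{12}$$

**Step 2: variances.** In a block $(s,e]$ we have $\omega_t\le2e/N^2$ and $B_{ib}\le2eT_i/N^2$. So both $T_i\omega_tB_{ib}$ and $B_{ib}^2$ are at most $4\alpha_e(T_i/N)^2$. Also $1/p_i\le T_i$ and $M_iT_i^2\le4\lambda n^2$. With $W=32\lambda(n/N)^2\,\mathbb EU$, it follows that
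$$\mathbb E\sum_t\omega_t^2\|g^t-\bar v^t\|^2\le W,\qquad\mathbb E\sum_{i,b}B_{ib}^2\operatorname{av}_{ib}\|y_i^t-v_{ib}\|^2\le W.$$
Let $\bar\ell=\sum_t\omega_t\ell^t$. Both $S^N-\nabla\bar\ell$ and $\nabla\ell-\nabla\bar\ell$ are sums of martingale differences, indexed by steps and by refresh draws respectively. By the last display, each has second moment at most $W$. The refresh draws are also unbiased for values at $c$. Hence
$$\mathbb E\|S^N-\nabla\ell\|^2\le4W,\qquad\mathbb E\ell(c)=\mathbb E\bar\ell(c).\tag{13}$$

**Step 3: the optimistic steps.** Put $\lambda_t=\lambda(\alpha_t+\beta)$ and $d_t=x^t-c$. By construction, $S^t+\lambda_td_t=\omega_t(g^t-\bar v^t)$. Completing squares gives
$$\langle S^t,d_t\rangle+\frac{\lambda_t}2\|d_t\|^2=\frac{\omega_t^2\|g^t-\bar v^t\|^2-\|S^t\|^2}{2\lambda_t},\qquad\langle S^{t-1},d_t\rangle+\frac{\lambda_{t-1}}2\|d_t\|^2\ge-\frac{\|S^{t-1}\|^2}{2\lambda_{t-1}}.$$
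Subtract, sum over $t$, and use the convexity of $q$:
$$\sum_t\omega_t\langle g^t,d_t\rangle+q(\bar x)\le-\frac{\|S^N\|^2}{2\lambda(1+\beta)}+\frac1{2\lambda\beta}\sum_t\omega_t^2\|g^t-\bar v^t\|^2.$$
Young's inequality gives
$$\frac{\|S^N\|^2}{1+\beta}\ge(1-2\beta)\|\nabla\ell\|^2-\frac1\beta\|S^N-\nabla\ell\|^2.$$
We also have $\mathbb E\sum_t\omega_t\ell^t(x^t)=\mathbb E\ell(c)+\mathbb E\sum_t\omega_t\langle g^t,d_t\rangle$. Combining these facts with (12) and (13),
$$\mathbb E\Gamma\le2\beta\,\mathbb EG+\frac{5W}{2\lambda\beta}+\beta\,\mathbb EU-\tfrac1{12}\mathbb E(U-U_1).$$
Because $N\ge1800n$, the second term is at most $\beta\,\mathbb EU$. Because $v_{i1}=y_i^0$ and $B_{i1}=\alpha_{T_i}$, we have $\mathbb EU_1\le\mathbb EQ$. As $2\beta\le1/12$, we conclude that
$$\mathbb E\Gamma\le2\beta\,\mathbb EZ,\qquad Z:=G+Q.\tag{14}$$

**Step 4: from expectation to probability.** Let $x^\circ$ minimize $\tilde F+q$. Put $y_i^\circ=\nabla\tilde\phi_i(x^\circ)$ and $g^\circ=\sum_iy_i^\circ=\lambda(c-x^\circ)$. The number
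$$Z^\circ=\frac{\|g^\circ\|^2}{2\lambda}+\sum_i|y_i^\circ-y_i^0|_i^2$$
is deterministic. Split the gap as
$$\Gamma=\big[(\tilde F+q)(\bar x)-(\tilde F+q)(x^\circ)\big]+\big[\tilde F(x^\circ)-\ell(x^\circ)\big]+\big[(\ell+q)(x^\circ)-\min(\ell+q)\big].$$
Apply Lemma 1 to the components in the first two brackets, using the optimality of $x^\circ$ in the first. Evaluating the third bracket gives
$$\Gamma\ge\sum_i|\nabla\tilde\phi_i(\bar x)-y_i^\circ|_i^2+\sum_{i,b}B_{ib}|\nabla\ell_{ib}-y_i^\circ|_i^2+\frac{\|\nabla\ell-g^\circ\|^2}{2\lambda}.\tag{15}$$
Hence $Z\le2Z^\circ+2\Gamma$ and $Z^\circ\le2Z+2\Gamma$. The first inequality and (14) give $\mathbb E\Gamma\le Z^\circ/49$. By Markov's inequality and the second, with probability at least $1/2$,
$$\Gamma\le\tfrac2{49}Z^\circ\le\tfrac4{49}(Z+\Gamma),\qquad\text{and so}\qquad\Gamma\le Z/10.$$

**Step 5: the certificate.** Suppose that this event occurs and the real run does not flag. Then the real run equals the ideal run, and all its tests pass. Write
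$$\nabla\tilde\phi_i(\bar x)-y_i^0=(\nabla\tilde\phi_i(\bar x)-y_i^\circ)+(y_i^\circ-\nabla\ell_{ib})+(\nabla\ell_{ib}-y_i^0).$$
Taking squared norms, averaging with the weights $B_{ib}$, and using (15), we get $\sum_i|\nabla\tilde\phi_i(\bar x)-y_i^0|_i^2\le3(\Gamma+Q)$. By (11), $F(\bar x)\le\tilde F(\bar x)+4(\Gamma+Q)$. Therefore
$$F(\bar x)\le\ell(c)-G+5\Gamma+4Q\le\ell^+(c)-\tfrac12G+\tfrac72Q.$$
The second test in (4), summed over the refresh probes with weights $B_{ib}$, gives $F(w)-\ell^+(w)\ge25Q$. So (6) holds and the epoch accepts. ∎

**Lemma 4.** *For $u\in\mathbb R^d$, let $\Psi(u)=A(F(w)-F(u))+\frac12\|z-u\|^2$. After initialization, $\Psi(u)\le\frac12\|x^0-u\|^2$. No round increases $\Psi(u)$.*

*Proof.* The initial test and convexity give
$$\Psi(u)\le\tfrac12\|x^0-u\|^2+\eta\big[F(x^0)+\langle\nabla F(x^0),u-x^0\rangle-F(u)\big]\le\tfrac12\|x^0-u\|^2.$$
A flag leaves $\Psi$ unchanged. In an accepted round, multiply (6) by $A+a$. Since $a\le A$, $a^2\le A/(2\lambda)$ and $\ell^+(w)\le F(w)$, we get
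$$(A+a)F(\bar x)\le AF(w)+a\ell^+(z)-\tfrac{a^2}2\|\nabla\ell^+\|^2.$$
Expanding $\|z-a\nabla\ell^+-u\|^2$ shows that $\Psi(u)$ increases by at most $a(\ell^+(u)-F(u))\le0$. ∎

**Lemma 5.** *Fix $\tau>0$ and put $P=1+\mathcal C(\tau)/n$. Let $\lambda_\star$ be the least number of the form $2^j/\eta$, $j\in\mathbb Z$, that is at least $(40P/\tau)^2$. Call a round* good *if it begins with $\lambda\le\lambda_\star$ and accepts. The following hold with or without restarts.*

*(a) If $K_g$ of the first $K$ rounds are good, then $K\le4K_g+O(P+|\log(\tau^2/\eta)|)$.*

*(b) A good round doubles $A$ or increases $\sqrt A$ by at least $1/(4\sqrt{\lambda_\star})$.*

*Proof.* (a) Let $K_f$ count the flags among the first $K$ rounds that occur with $\lambda\ge\lambda_\star$. By Lemma 2, such a flag of $i$ implies $L_i/n>\sigma\lambda_\star(np_i)^2$, and hence
$$np_i<m_i/(8P).$$
Since $np_i\ge1/2$, this forces $m_i>4P>h$, which holds for at most $h$ indices. Since $p_i\ge k_i/(2K)$, it also forces $k_i<Km_i/(4nP)$. Each flag of $i$ increases $k_i$, so $i$ receives at most $1+Km_i/(4nP)$ such flags. As $\sum_im_i\le nP$,
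$$K_f\le h+K/4.$$

Now follow the integer $j=\log_2(\lambda/\lambda_\star)$, whose initial value is $j_0=-\log_2(\eta\lambda_\star)$. Its positive part rises only at these $K_f$ flags, and falls at every accepted round that is not good. Its negative part rises only at good rounds, and falls at every other flag. Both parts stay nonnegative, so $K\le2K_f+2K_g+|j_0|$. Therefore
$$K\le4K_g+4h+2|j_0|.$$
It remains to note that $h\le P$ and $|j_0|=O(P+|\log(\tau^2/\eta)|)$.

(b) If $a<A$, then $a=\sqrt{A/(2\lambda)}$, and
$$\sqrt{A+a}-\sqrt A\ge\frac a{(1+\sqrt2)\sqrt A}\ge\frac1{4\sqrt\lambda}\ge\frac1{4\sqrt{\lambda_\star}}.\qquad∎$$
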